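\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}\ }

\title{The Sharp Asymptotic Stability Constant of Sparse Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable blind sampling of a sparse message sent over a sparse channel requires a lower bound for the norm of their convolution. Jung and Walk showed that for $s$--sparse and $f$--sparse unit vectors on $\Z$ there is a best bound $\alpha(s,f)>0$ which does not depend on the supports. Existing inequalities locate $\alpha(s,f)$ only up to a factor exponential in $\min(s,f)$.

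In this work we determine $\alpha(s,f)^{1/(s-1)}$ asymptotically as $f/s\to\infty$, uniformly in $s$. For fixed $s$ this identifies the limit of $f^{s-1}\alpha(s,f)$ in terms of a Wirtinger--type constant. For growing $s$ it gives the exact base of the decay, $\alpha(s,f)=\big((\frac{\pi}{2e}+o(1))\frac sf\big)^{s-1}$. Consecutive supports attain these asymptotics. For fixed $s$ and large $f$, every worst--case $s$--sparse factor is supported on an arithmetic progression.
\end{abstract}

\section{Introduction}\label{sec:intro}

A noncoherent receiver knows neither the channel $x$ nor the message $y$ and observes only $x*y$. If both are sparse, its robustness depends on how much cancellation this convolution can have. \citet[Theorem 2]{JW} proved the \emph{restricted norm multiplicativity property} (RNMP)
\begin{equation}\label{eq:rnmp}
 \|x*y\|\ge\alpha(s,f)\|x\|\|y\|\qquad\text{for all }x\in\Sigma_s,\ y\in\Sigma_f,
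\end{equation}
with $\alpha(s,f)>0$. Here $\Sigma_s$ is the set of complex sequences on $\Z$ with at most $s$ non--zero entries and $\|\cdot\|$ is the $\ell_2$--norm. Their argument moves the supports by a Freiman isomorphism into an interval of super--exponential length. It leaves open how small the constant really is, and whether scattered supports cancel substantially better than consecutive ones. We answer both questions asymptotically in the whole range $s=o(f)$, i.e., when the channel has few taps compared to the number of data symbols.

\head{Outline of the Work} The remainder of Section~\ref{sec:intro} states the problem and reviews earlier bounds. In Section~\ref{sec:tools} we estimate the effect of differentiating one factor of a sparse product, and we prove a robust Wirtinger--type inequality on the real line. In Section~\ref{sec:main} we reduce arbitrary supports to this continuous model. This gives the main result, Theorem~\ref{thm:main}, which we then apply to zero--padded circular convolutions.

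\subsection{Problem Statement}

From now on $\alpha(s,f)$ is the best constant in \eqref{eq:rnmp}, and $\alpha_0(s,f)\ge\alpha(s,f)$ is the best constant for the supports $\{0,\dots,s-1\}$ and $\{0,\dots,f-1\}$. By symmetry, and since $\alpha(1,f)=1$, we assume $2\le s\le f$ and write
\[
 n:=s-1,\qquad w:=f/n .
\]

\head{Arbitrary Supports} The bound of \citet{JW} is expressed by a restricted Toeplitz determinant in dimension $\lfloor2^{2(s+f-2)\log(s+f-2)}\rfloor$. \citet{WJP} gave an explicit bound, of the form $\exp(-Cs^2f\log f)$. Mahler's measure is multiplicative, so the coefficient estimates of \citet{AV}, which sharpen those of \citet{DS}, imply $\alpha(s,f)\ge2^{2-s-f}$. The cofactor bounds of \citet{NS} have an exponent linear in $s$ but depend on the degrees. For $s\ll f$ the strongest bound available to us from the literature is $\alpha(s,f)\ge(c/w)^n$. It follows in a few lines from two theorems of \citet{N93,N00}, see Lemma~\ref{lem:order}, and we claim no novelty for it. Its order is correct, but it leaves a factor $C^s$ undetermined. Our aim is to identify this factor.

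\head{Consecutive Supports} For polynomials of given total degree, \citet{Boyd} found the sharp exponential constant in the product inequality. His extremal examples split the roots of unity into two arcs, and our test function in Lemma~\ref{lem:kappa} is a continuous version of them. When $x$ is the $n$th difference, the problem concerns the least eigenvalue of a Toeplitz matrix. \citet{BW} relate this to higher--order Wirtinger inequalities, and their asymptotics correspond to the base $2/e$. The worst case has the smaller base $\pi/(2e)$. The difficulty in our problem is that the degrees are unrestricted: the supports may live on many scales, and the spectrum of $y$ may concentrate near arbitrarily many points.

\head{Notation} We identify sequences with trigonometric polynomials on $\T=\R/2\pi\Z$. Sets in $\T$ carry the normalized measure $|\cdot|$, while distances are in radians. For functions, $\|\cdot\|_E$ is the $L^2$--norm on $E$, and $D:=-\ii\,d/dt$. The Fourier transform on $\R$ is unitary. For an algebraic polynomial $g$, $|g|_1$ is the sum of the moduli of its coefficients. The letters $c,C$ denote positive constants which may change from line to line. They are absolute unless stated otherwise.

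\section{Stability Estimates for Sparse Products}\label{sec:tools}

We will use the following known results.
\begin{itemize}
\item[(F1)] If $V(t)=\sum_{j=0}^lc_je^{\ii\lambda_jt}$ with real $\lambda_j$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|V|\le(C|I|/|E|)^l\sup_E|V|$ \citep{N93}.
\item[(F2)] If a trigonometric polynomial $V$ has at most $M$ terms and $|F|\le2/3$, then $\|V\|\le e^{CM|F|}\|V\|_{\T\setminus F}$ (\citealp{N00}; see also \citealp[Theorem 10]{BSW}).
\item[(F3)] If $u\in L^2(\R)$ vanishes outside $\Omega$, and $\Omega,X\subset\R$ have finite measure, then $\|u\|\le Ce^{C|\Omega||X|}\|\hat u\|_{\R\setminus X}$ \citep{N93}.
\item[(F4)] If $p$ is an algebraic polynomial of degree at most $M$, then $\{|p'|>\omega M|p|\}$ has measure at most $C/\omega$, both on the real line and on the unit circle \citep{MF,N93}.
\item[(F5)] If $\theta_1,\dots,\theta_k\in\T$ are $\delta$--separated, $\delta\le1$, and $J$ consists of $\ell$ consecutive integers, then $\sum_{\mu\in J}|\sum_lc_le^{-\ii\theta_l\mu}|^2$ differs from $\ell\sum|c_l|^2$ by at most $(2\pi/\delta)\sum|c_l|^2$ \citep{MV}.
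\end{itemize}

\subsection{Differentiating One Factor}

Removing frequencies one at a time, and controlling each step by (F4), is the method of \citet{N93}. We need it in the following form.

\begin{lemma}\label{lem:exc}
Let $\omega\ge1$. Each of the following bounds holds outside a set of measure at most $1/\omega$.
\begin{itemize}
\item[(a)] If $V_{l+1}=\pm(D-\lambda_l)V_l/N_l$ for $0\le l<j$, where $\lambda_l$ and the frequencies of the trigonometric polynomial $V_l$ lie in $[-N_l,N_l]$, then $|V_j|\le(C\omega)^j|V_0|$.
\item[(b)] If $V$ has its frequencies in $[-N,N]$ and $0<\ell\le1/2$, then $\max_{|\xi|\le\ell}|V(\theta+\xi)|\le e^{CN\ell\omega}|V(\theta)|$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We may assume $V_j\ne0$. By (F4), the mean of $\log|V_{l+1}/V_l|$ over any set of measure $1/\omega$ is at most $\log(C\omega)$. Summing over $l$ shows that the bound cannot fail throughout such a set.

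(b) After reflecting zeros, $|V(\theta)|$ is a constant multiple of $|p(e^{\ii\theta})|$, where $p(z)=\prod_{j=1}^M(1-\zeta_jz)$, $|\zeta_j|\le1$ and $M\le2N$. Comparing factors gives $|p(z)|\le e^{M\ell}|p((1-\ell)z)|$ for $|z|=1$. Moreover $zp'/p=M(1-H)$, where $H=M^{-1}\sum(1-\zeta_jz)^{-1}$ has positive real part and $H(0)=1$. By the classical weak--type estimate for such functions, the nontangential maximal function of $H$ is at most $C\omega$ outside a set of measure $1/\omega$. Now integrate $p'/p$ from $e^{\ii\theta}$ to $(1-\ell)e^{\ii(\theta+\xi)}$ along a path of length at most $2\ell$ inside a fixed Stolz angle.
\end{proof}

Throughout, $Q$ is a trigonometric polynomial with at most $f$ terms and $\|Q\|=1$.

\begin{lemma}\label{lem:order}
Let $P\neq0$ have at most $l+1$ terms, $1\le l\le f$. Then $\{|P|\le C^l\|PQ\|\}$ has measure at least $l/(2f)$, and $\sup|P|\le(Cf/l)^l\|PQ\|$.
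\end{lemma}
\begin{proof}
If $F=\{|P|\le C_1^l\|PQ\|\}$ had smaller measure, (F2) would give $1\le e^{Cl}\|Q\|_{\T\setminus F}\le e^{Cl}C_1^{-l}$. This is false for large $C_1$. The second claim follows from (F1).
\end{proof}

We also need derivative bounds without an exceptional set. A product can have about $nf$ terms, which is too many for (F2). We therefore apply (F2) only to the \emph{popular sums}, a familiar notion in additive combinatorics, and treat the other coefficients by interpolation.

\begin{lemma}\label{lem:markov}
Let $P$ have at most $n+1$ frequencies, all in $[-N,N]$, and put $M_j:=\|((D/N)^jP)Q\|$. For an integer $t\ge0$ let $S_t$ be the set of integers with more than $t$ representations as a frequency of $P$ plus a frequency of $Q$, so that $\#S_t\le(n+1)f/(t+1)$.
\begin{itemize}
\item[(a)] Let $Y=(g(D/N)P)Q$ for a polynomial $g$, and let $Y^\flat$ be the part of $Y$ with frequencies outside $S_t$. Then, for $|F|\le2/3$,
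\[
 \|Y^\flat\|\le3^{\deg g}|g|_1\sum_{j<t}M_j,\qquad
 \|Y\|\le e^{C\#S_t|F|}\big(\|Y\|_{\T\setminus F}+2\|Y^\flat\|\big).
\]
\item[(b)] $M_j\le C^nw^jM_0$ for $0\le j\le n$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Newton's formula, the interpolant $r$ of $z^j$ at any nodes in $[-1,1]$ satisfies
\begin{equation}\label{eq:newton}
 |r|_1\le\sum_l\binom jl2^l=3^j .
\end{equation}
For $\mu\notin S_t$, the $\mu$th coefficient of $Y$ involves the values of $g$ at no more than $t$ nodes. So $g$ may be replaced by its interpolant, which has degree less than $t$. The coefficient is therefore at most $3^{\deg g}|g|_1$ times the sum, over $j<t$, of the moduli of the $\mu$th coefficients of $((D/N)^jP)Q$. This proves the first bound. For the second, apply (F2) to $Y-Y^\flat$.

(b) For $j\ge1$ take $g=z^j$, $t=\lceil j/2\rceil$, and the exceptional set $F$ of Lemma~\ref{lem:exc}(a) for $\omega=2nf/j^2$. Then $\#S_t|F|\le2j$, and (a) gives
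\[
 M_j\le C^j\Big((nf/j^2)^jM_0+\sum_{l<j/2}M_l\Big).
\]
Assume inductively that $M_l\le(C_1nf/l^2)^lM_0$ for $1\le l<j$. Since $(j/l)^{2l}\le e^j$ and $nf\ge j^2$, each term of the sum is at most $C_1^{j/2}e^j(nf/j^2)^jM_0$. Hence the induction closes for a large absolute $C_1$. Finally, $(nf/j^2)^j=w^j(n/j)^{2j}\le e^nw^j$.
\end{proof}

\subsection{The Continuous Model}

Define the Wirtinger--type constant
\begin{equation}\label{eq:kappa}
 \kappa_n:=\inf\frac{\|\Pi(D)u\|}{\|u\|},
\end{equation}
where $\Pi$ runs over the monic polynomials of degree $n$ with real zeros, and $u\ne0$ over the functions in the Sobolev space $H^n(\R)$ supported in $[0,1]$. For example, $\kappa_1=\pi$.

\begin{lemma}\label{lem:kappa}
$(\pi n/e)^n\le\kappa_n\le(4n)^{1/4}\pi^nn!$. In particular $\kappa_n^{1/n}\sim\pi n/e$.
\end{lemma}
\begin{proof}
Move the support to $[-\frac12,\frac12]$ and put $z_\phi=\pi ne^{\ii\phi}$. The mean over $\phi$ of $\log|\Pi(\xi+z_\phi)|$ is at least $n\log(\pi n)$, and that of $|\operatorname{Im}z_\phi|/2$ is $n$. Subharmonicity of $\log|\hat u|$ and the arithmetic--geometric mean inequality give
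\[
 |\hat u(\xi)|\le\Big(\frac e{\pi n}\Big)^n\int_0^{2\pi}|(\Pi\hat u)(\xi+z_\phi)|\,e^{-|\operatorname{Im}z_\phi|/2}\,\frac{d\phi}{2\pi}.
\]
For each $\phi$ the integrand has $L^2(d\xi)$--norm at most $\|\Pi(D)u\|$. This proves the lower bound. For the upper bound take
\begin{equation}\label{eq:test}
 u(t)=\sin^n(\pi t)1_{[0,1]}(t),\qquad \Pi(\xi)=\prod_{j=0}^{n-1}\big(\xi-\pi(2j-n)\big).
\end{equation}
Then $|\Pi(D)u|=\pi^nn!$ on $(0,1)$ and $\|u\|^2=4^{-n}\binom{2n}n\ge(4n)^{-1/2}$.
\end{proof}

The next lemma replaces the interval by an arbitrary set and allows a small error outside it. It is essential that $K$ does not depend on $n$ or $\Pi$.

\begin{lemma}\label{lem:robust}
For each $\eps\in(0,1)$ there is $K$ with the following property. If $n\ge1$, $\Pi$ is monic of degree $n$ with real zeros, $u\in H^n(\R)$, and $\Omega\subset\R$ has measure at most $L$, then
\[
 (1-\eps)^n\kappa_nL^{-n}\|u\|\le\|\Pi(D)u\|+(Kn/L)^n\|u\|_{\R\setminus\Omega}.
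\]
\end{lemma}
\begin{proof}
We may assume that $L=\|u\|=1$ and that the right side is at most $\kappa_n$. It suffices to prove the inequality with $\delta^{C\delta}$ in place of $1-\eps$, for every small $\delta>0$. Put $h=1/K$, to be chosen small in terms of $\delta$.

Partition $\R$ into intervals $I$ of length $h$. Let $\tilde\Omega$ be the union of those with $|I\cap\Omega|>(1-\delta)h$, so that $|\tilde\Omega|\le1/(1-\delta)$. On any other $I$ write $u=u_0+u_1$, where $\Pi(D)u_0=0$ and $u_1$ has zero Cauchy data at the left endpoint. The fundamental solution of $\Pi(D)$ is a convolution of $n$ unimodular exponentials on $[0,\infty)$, hence bounded by $t^{n-1}/(n-1)!$. Thus $\|u_1\|_I\le h^n\|\Pi(D)u\|_I/n!$. Apply (F1), which extends to multiple zeros of $\Pi$ by a limit, on the half of $I\setminus\Omega$ where $|u_0|$ is smallest. This gives $\|u_0\|_I\le(C/\delta)^n\|u_0\|_{I\setminus\Omega}$. Summing over $I$ and using $\kappa_n\le(Cn)^n$, we obtain
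\begin{equation}\label{eq:cut}
 \|u-\tilde u\|\le(Ch/\delta)^n,\qquad\tilde u:=1_{\tilde\Omega}u .
\end{equation}
Distinct components of $\tilde\Omega$ are at least $h$ apart. So $\tilde\Omega+[0,h/2]$ has measure at most $2$, and its components have length at most $1/(1-\delta)+h/2$.

\emph{Case $n\ge n_0(\delta)$.} Put $j=\lceil\delta n\rceil$, $M=n\lceil\log(1/h)\rceil$ and $R=2\pi eM/h$. Let $\psi$ be the multiple of $\sin^M(2\pi t/h)1_{[0,h/2]}$ with norm one. Bernstein's inequality gives $\|D^M\psi\|\le(R/e)^M$, and hence
\begin{equation}\label{eq:tail}
 \big\|(2|\xi|)^{n-j}\hat\psi\big\|_{\{|\xi|>R\}}\le(2R)^{n-j}h^n .
\end{equation}
For $\eta\in\R$ define $v_\eta$ by $\hat v_\eta(\xi)=\hat\psi(\xi-\eta)\hat{\tilde u}(\xi)$. It is supported in $\tilde\Omega+[0,h/2]$. Move each zero of $\Pi$ to the nearest point of $[\eta-R,\eta+R]$, which does not increase $|\Pi|$ on this interval. Write the result as a product $\Pi_1\Pi_2$ of monic polynomials with $\deg\Pi_2=j$. By P\'olya's inequality, $X=\{|\Pi_2|\le j^j\}$ has measure at most $4j$. Using \eqref{eq:kappa} on each component and then (F3), we get
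\[
 (1+2\delta)^{-n}\kappa_{n-j}\|v_\eta\|\le\|\Pi_1\hat v_\eta\|\le C^j\|\Pi_1\hat v_\eta\|_{\R\setminus X}.
\]
Outside $X$, the function $|\Pi_1\hat{\tilde u}|$ is at most $j^{-j}|\Pi\hat u|+(2R)^{n-j}|\hat u-\hat{\tilde u}|$ if $|\xi-\eta|\le R$, and at most $(2|\xi-\eta|)^{n-j}|\hat{\tilde u}|$ otherwise. Taking the $L^2$--norm in $\eta$ and inserting \eqref{eq:cut} and \eqref{eq:tail} yields
\[
 (1+2\delta)^{-n}\kappa_{n-j}\|\tilde u\|\le(C/j)^j\|\Pi(D)u\|+n^{n-j}\big(C\delta^{-1}h^\delta\log(1/h)\big)^n .
\]
By Lemma~\ref{lem:kappa}, the last term is at most half of the left side once $h$ is small in terms of $\delta$. The same lemma then gives $\|\Pi(D)u\|\ge\delta^{C\delta n}\kappa_n$ for $n\ge n_0(\delta)$.

\emph{Case $n<n_0(\delta)$.} Here implied constants depend on $\delta$. We have $|\hat{\tilde u}|\le1$, and by \eqref{eq:cut} the norm of $\hat{\tilde u}$ on $\{|\Pi|\le4\kappa_n\}$ is at least $1/2$. This set therefore has measure at least $1/4$, and contains a point at distance at least $1/(10n)$ from every zero. All zeros must lie within $O(1)$ of this point. After a modulation they are $O(1)$, and then $\|u\|_{H^n}=O(1)$.

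Let $\varphi$ be a smooth probability density supported in $[0,1/2]$, let $\varphi_h=h^{-1}\varphi(\cdot/h)$, and put $v=\varphi_h*\tilde u$. By \eqref{eq:cut} we have $\|v-u\|=O(h)$, $\|Dv\|=O(1)$ and
\[
 \Pi(D)v=\varphi_h*\Pi(D)u-r,\qquad r:=(\Pi(D)\varphi_h)*(u-\tilde u),\qquad\|r\|=O(1).
\]
For a component $[a,b]$ of $\tilde\Omega$ put $J=[a,b+h/2]$. The function $1_Jv$ is smooth. Since $r$ vanishes on $[a+h/2,b]$, the $L^1$--norm of $1_Jr$ is at most $\sqrt h\|r\|_J$, so $\|\varphi_{\sqrt h}*(1_Jr)\|=O(h^{1/4})\|r\|_J$. Apply \eqref{eq:kappa} to $\varphi_{\sqrt h}*(1_Jv)$, whose support has length at most $1+2\delta$, and sum the squares over the disjoint intervals $J$. We obtain $(1+2\delta)^{-n}\kappa_n\le\|\Pi(D)u\|+O(h^{1/4})$, which proves the claim for small $h$.
\end{proof}

\subsection{Sparse Sequences with Several Carriers}

For $\theta_1,\dots,\theta_k\in\T$ and $p\colon\R\to\mathbb C^k$ put $\E p(\mu):=\sum_lp_l(\mu)e^{-\ii\theta_l\mu}$ for $\mu\in\Z$. If the envelope $p$ varies slowly, this sequence cannot concentrate on a set of density below $1/k$.

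\begin{lemma}\label{lem:carrier}
Let $0<\eps<1/4$, and let the $\theta_l$ be $\delta$--separated with $\delta\le1$. Let $I=[a,a+H)$ with integers $a$ and $H\ge C_\eps n/\delta$, and let $S\subset\Z$ satisfy $\#(S\cap I)\le(1-\eps)H/k$. If the components of $p$ are polynomials of degree less than $n$, then
\[
 \int_I|p|^2\le C_\eps^n\sum_{\mu\in(I\cap\Z)\setminus S}|\E p(\mu)|^2 .
\]
\end{lemma}
\begin{proof}
Put $\eta=\eps/100$ and $\ell=\lceil2\pi/(\eta\delta)\rceil$. Cut $I$ into blocks $J$ of length $\ell$ and a shorter remainder. The blocks with $\#(S\cap J)\le(1-\eps/2)\ell/k$ have total length at least $\eps H/2-\ell$.

The set $X=\{|p'|>(\eta/\ell)|p|\}$ is a union of at most $n$ intervals. If $t\in X$ and $\zeta$ is a standard complex Gaussian vector, then $|\langle p'(t),\zeta\rangle|>\frac\eta{4\ell}|\langle p(t),\zeta\rangle|$ with probability at least $1/2$. Hence $|X|\le Cn\ell/\eta$ by (F4), and the blocks meeting $X$ have total length at most $\eps H/10$. By the Remez inequality for $|p|^2$, we have $|p|\ge(c\eps)^n\max_I|p|$ outside a subset of $I$ of measure $\eps H/10$.

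We are left with blocks of total length at least $\eps H/5$ which contain few points of $S$, avoid $X$, and contain a point $t_0$ with $|p(t_0)|\ge(c\eps)^n\max_I|p|$. On such a block $\int_J|p'|\le2\eta|p(t_0)|$ by Gronwall's inequality. For the constant vector $p_0=p(t_0)$ we have $|\E p_0|^2\le k|p_0|^2$, so (F5) gives
\[
 \sum_{J\setminus S}|\E p_0|^2\ge\big((1-\eta)-(1-\eps/2)\big)\ell|p_0|^2\ge\eps\ell|p_0|^2/4 .
\]
By Minkowski's inequality and (F5), the $\ell_2(J)$--norm of $\E(p-p_0)$ is at most $\sqrt{2\ell}\int_J|p'|$. Therefore $\sum_{J\setminus S}|\E p|^2\ge\eps\ell|p_0|^2/16$. Summing over the remaining blocks proves the lemma.
\end{proof}

\section{Sparse Convolutions and Sharp Stability}\label{sec:main}

\subsection{The Asymptotic RNMP Constant}

\begin{theorem}\label{thm:main}
For $2\le s\le f$ and $n=s-1$ define $\gamma(s,f)>0$ by
\begin{equation}\label{eq:main}
 \alpha(s,f)=\gamma(s,f)^n\,\binom{2n}n^{-1/2}\frac{\kappa_n}{f^n}.
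\end{equation}
\begin{itemize}
\item[(i)] We always have $c\le\gamma(s,f)\le C$, and $\gamma(s,f)\to1$ as $f/s\to\infty$, uniformly in $s$. The same holds with $\alpha_0$ in place of $\alpha$. In particular,
\begin{align*}
 f^{s-1}\alpha(s,f)&\to\binom{2s-2}{s-1}^{-1/2}\kappa_{s-1}&&\text{if $s$ is fixed and $f\to\infty$},\\
 \frac fs\,\alpha(s,f)^{1/(s-1)}&\to\frac\pi{2e}&&\text{if $s\to\infty$ and $f/s\to\infty$}.
\end{align*}
\item[(ii)] Fix $s$, let $f\to\infty$, and let $x\in\Sigma_s$, $y\in\Sigma_f$ be unit vectors with $\|x*y\|\le(1+o(1))\alpha(s,f)$. Then for large $f$ the support of $x$ is an arithmetic progression of length $s$. The moduli of the entries along it tend to $\binom nj\binom{2n}n^{-1/2}$, $0\le j\le n$.
\end{itemize}
\end{theorem}

The ratio $f/s$ may grow arbitrarily slowly. The mechanism behind the lower bound is as follows. In a nearly extremal pair, the spectrum of $y$ is essentially located near $k$ clusters, each containing almost $n$ zeros of the spectrum of $x$. By Lemma~\ref{lem:carrier}, the envelopes of $y$ then live on a set of measure about $kf$, which gains at most a factor $k^{-n}$. But $k$ clusters force the support of $x$ to spread by a factor $k$, which costs $k^n$. The unknown number $k$ therefore cancels.

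\begin{proof}
It suffices to consider sequences with $w\to\infty$ along which either $n$ is constant or $n\to\infty$. We treat both cases together. For constant $n$, a factor $e^{o(n)}$ means $1+o(1)$.

\head{The Upper Bound} Let $u$ and $\Pi=\prod_j(\xi-\xi_j)$ be admissible in \eqref{eq:kappa}. Let $x$ be the coefficient vector of $\prod_j(1-e^{\ii\xi_j/f}z)$, and let $y_\mu=u(t+\mu/f)$ with $0<t<1/f$. Since $|1-e^{\ii(\xi_j-\xi)/f}|\le|\xi-\xi_j|/f$, Plancherel's theorem and averaging over $t$ give
\[
 \alpha_0(s,f)\le\frac{\|\Pi(D)u\|}{f^n\|x\|\|u\|}.
\]
For constant $n$ we have $\|x\|^2\to\binom{2n}n$, and we take the infimum over $u$ and $\Pi$. For general $n$ we use \eqref{eq:test}. Evaluation at $z=-1$ shows $\sqrt s\|x\|\ge(2\cos\frac\pi{2w})^n$, and so
\[
 \alpha_0(s,f)\le Cn^2\Big(\frac{\pi}{2ew\cos(\pi/2w)}\Big)^n .
\]
By Lemma~\ref{lem:kappa} this proves $\limsup\gamma\le1$, also for $\alpha_0$. Together with $\alpha_0\le1$ for $w\le2$, it proves $\gamma\le C$. Lemma~\ref{lem:order} gives $\gamma\ge c$.

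\head{Normalization for the Lower Bound} Let $P=\sum_{j=0}^na_je^{\ii\lambda_j\theta}$ with distinct integers $\lambda_j$, where
\[
 \lambda_0=0,\qquad a_0=1,\qquad d_j:=|\lambda_j|\text{ is non--decreasing},\qquad\|PQ\|\le C_0^nw^{-n}.
\]
Coefficients other than $a_0$ may vanish. From here on, constants may depend on the fixed number $C_0$, and all statements hold for large $w$. Put
\[
 A:=\sqrt{\log w},\qquad d:=d_{\lceil n/2\rceil},\qquad N:=Ad,\qquad P_l:=\prod_{j>l}(1-D/\lambda_j)P .
\]
The polynomial $P_l$ has frequencies $\lambda_0,\dots,\lambda_l$ and constant coefficient $1$. Note that $d_l\ge l/2$.

\head{Step 1, The Scale of the Frequencies} Write $\langle v\rangle=\min(w,\max(1,v))$. We claim that for all integers $n/A\le l\le n$ and $0\le i\le n$,
\begin{equation}\label{eq:coef}
 |a_i|\prod_{j\ne i}\big\langle|\lambda_i-\lambda_j|/d_l\big\rangle\le C^{n^2/l}.
\end{equation}
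Put $\ell=n/(wd_l)\le2A/w$. By Lemma~\ref{lem:order}, $|P|\le C^nw^{-n}$ on a set of measure at least $1/(2w)$. Delete from it two exceptional sets from Lemma~\ref{lem:exc} with $\omega=8w$: that of (a) for the passage from $P$ to $P_l$, and that of (b) for $P_l$. The remaining set $E$ has $|E|\ge1/(4w)$, and $|P_l|\le C^nw^{-l}$ within distance $\ell$ of $E$.

Divide $\T$ into equal arcs of length between $\ell/2$ and $\ell$. By (F1) for $P_l$, the arcs meeting $E$ have total measure at most $C^{n/l}/w$. Hence at least half of $E$ lies in arcs in which $E$ has relative measure at least $C^{-n/l}$. These arcs have total measure at least $1/(8w)$, and (F1) gives $|P|\le C^{n^2/l}w^{-n}$ on them.

For each $j$ with $|\lambda_i-\lambda_j|\ge d_l$, apply to $P$ the operator
\[
 \frac{\sin(h_j(D-\lambda_j))}{\sin(h_j(\lambda_i-\lambda_j))},\qquad h_j=\min\Big(\frac\ell{8n},\frac1{|\lambda_i-\lambda_j|}\Big).
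\]
It removes $\lambda_j$ and preserves $a_i$. It is a combination of the shifts by $\pm h_j$ with total weight at most $16w/\langle|\lambda_i-\lambda_j|/d_l\rangle$. The shifts add up to at most $\ell/8$, so the result is controlled on the middle halves of our arcs. A final use of (F1) on $\T$ costs $Cw$ for each remaining $j\ne i$. This proves \eqref{eq:coef}.

Take $i=0$. At least $n/2$ indices have $d_j\ge d$, and $C^{2A}<w$. Therefore
\begin{equation}\label{eq:scale}
 d_l\ge C^{-n/l}d\quad(l\ge n/A),\qquad b:=\#\{j:d_j>N\}\le Cn/\log A,
\end{equation}
where the second bound uses $l=\lceil n/2\rceil$.

\head{Step 2, Removing Distant Frequencies} We find $n'=n-o(n)$ such that $P_*:=P_{n'}$ has its frequencies in $[-N,N]$ and
\begin{equation}\label{eq:remove}
 w^{n'}\|P_*Q\|\le e^{o(n)}w^n\|PQ\| .
\end{equation}
If $b=0$, as is the case for constant $n$, take $n'=n$. Otherwise $n\ge c\log A$. Put $r=\lceil n/\sqrt{\log A}\rceil$ and $n'=n-b-2r$, so that $b=o(r)$ and $r=o(n)$.

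By \eqref{eq:coef} with $l=\lceil n/2\rceil$, we have $|a_i|\le C^nw^{b-n}$ whenever $d_i>2wd$. Deleting these terms gives $\tilde P$ with $\|\tilde PQ\|\le C^nw^{b-n}$. Moreover $P_{n-b}=g(D/(2wd))\tilde P$ with $\deg g=b$ and $|g|_1\le(1+2w)^b$. So Lemma~\ref{lem:markov}(b) gives the rough bound $\|P_{n-b}Q\|\le C^nw^{3b-n}$.

Next, $P_*=g(D/N)P_{n-b}$ with a new $g$ of degree $2r$ and $|g|_1\le(1+A)^{2r}$. Apply both parts of Lemma~\ref{lem:markov} to $P_{n-b}$ with $t=r$. This gives
\[
 w^{n'}\|(P_*Q)^\flat\|\le C^n(1+A)^{2r}w^{2b-r}=o(1)^n ,
\]
whereas $w^n\|PQ\|\ge c^n$ by Lemma~\ref{lem:order}. Let $F$ be the exceptional set of Lemma~\ref{lem:exc}(a) for the passage from $P$ to $P_*$, with $\omega=w(n/r)^2$. Then $\#S_t|F|\le2r$, and $|P_*|\le e^{o(n)}w^{n-n'}|P|$ outside $F$. Now Lemma~\ref{lem:markov}(a) yields \eqref{eq:remove}.

\head{Step 3, Concentration in Time and Frequency} Put
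\[
 q:=\lfloor n/A\rfloor,\qquad m:=n'-q,\qquad Y:=P_qQ .
\]
For constant $n$ this means $q=0$, $m=n$ and $Y=Q$. By Lemma~\ref{lem:order}, by \eqref{eq:scale} with $\sum_{q<j\le n}1/j\le1+\log A$, and by the choice of $A$, respectively,
\begin{equation}\label{eq:basic}
 \|Y\|\ge e^{-o(n)}w^{-q},\qquad\prod_{q<j\le n'}(1+N/d_j)\le A^{Cn},\qquad w^{q+1}\ge e^{An}.
\end{equation}
Lemma~\ref{lem:markov}(b) for $P_*$ gives $M_j\le C^nw^{j-n'}$. Use part (a) with $t=m-q$ and write $S=S_t$. Then
\begin{equation}\label{eq:time}
 \#S\le(1+o(1))f,\qquad\|Y^\flat\|\le A^{Cn}w^{-2q-1}\le A^{-n}\|Y\| .
\end{equation}
Define
\[
 W:=\sum_{j\le n'}w^{m-j}|(D/N)^jP_*|,\qquad G:=\{W\le A^n|P_q|\}.
\]
Since $\|WQ\|\le C^nw^{-q}$, we have
\begin{equation}\label{eq:freq}
 \|Y\|_{\T\setminus G}\le(C/A)^n\|Y\| .
\end{equation}
In particular, the compact set $G$ is not empty. By \eqref{eq:newton} with the nodes $\lambda_0/N,\dots,\lambda_{n'}/N$,
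\begin{equation}\label{eq:allder}
 |(D/N)^jP_*|\le3^jw^{\min(j,n')-m}W\qquad\text{for all }j\ge0 .
\end{equation}
Hence $W$ has no zeros, and $P_q\ne0$ on $G$.

\head{Step 4, Counting Clusters of Zeros} Let $\{0,\dots,q\}\subset J\subset\{0,\dots,n'\}$, and put
\[
 \sigma:=\#J-q-1,\qquad P_J:=\prod_{j\notin J}(1-D/\lambda_j)P,\qquad\beta:=\frac n{Nw}.
\]
For $\theta\in G$ consider the entire function $\Phi(z)=w^\sigma P_J(\theta+\beta z)/|P_q(\theta)|=\sum_j\Phi_jz^j$. The passages from $P_*$ to $P_J$ and from $P_J$ to $P_q$ are polynomials in $D/N$ of degrees $m-\sigma$ and $\sigma$. Both have $|g|_1\le A^{Cn}$ by \eqref{eq:basic}. The first passage and \eqref{eq:allder} give
\begin{equation}\label{eq:taylor}
 |\Phi_j|\le A^{Cn}\frac{(3n)^j}{j!}\,w^{\min(0,\sigma+q-j)} .
\end{equation}
The second passage shows that $|\Phi_j|\ge A^{-Cn}w^{\sigma-j}$ for some $j\le\sigma$. So $\mathcal M(\rho):=\log\max_{|z|=\rho}|\Phi|$ satisfies
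\[
 \sigma\log\rho-Cn\log A\le\mathcal M(\rho)\le n\log\rho+Cn\log A\qquad(1\le\rho\le w).
\]
Convexity in $\log\rho$ implies $\mathcal M(\rho)-\mathcal M(\rho/2)\le Cn$ for $\rho\le\sqrt w$. The Poisson kernel at half the radius is at least $1/3$. Hence, for these $\rho$, the mean of $\log|\Phi|$ on $|z|=\rho$ is at least $\mathcal M(\rho)-Cn$. Let $Z(\rho)$ be the number of zeros in $|z|\le\rho$. Jensen's formula, between the radii $1,\rho$ and between $\sqrt w,w$, gives
\begin{equation}\label{eq:zeros}
 Z(\rho)\ge\sigma-\frac{Cn\log A}{\log\rho}\quad(2\le\rho\le\sqrt w),\qquad Z(\sqrt w)\le2n-\sigma+o(n).
\end{equation}

First take $P_J=P_*$, so that $\sigma=m=n-o(n)$. Let $R=A^{C_1}$ with a large constant $C_1$. Then $Z(R)\ge3n/4$ at every point of $G$, while $Z(\sqrt w)\le n+o(n)$. Thus no two points of $G$ have distance strictly between $2R\beta$ and $\sqrt w\beta/2$. Note that $\sqrt w\beta\to0$. It follows that $G$ splits into compact clusters $G_1,\dots,G_k$, of diameter at most $2R\beta$ and at mutual distance at least $\sqrt w\beta/2$. Let $\theta_l$ be a point of $G_l$ at which $|P_q|$ is minimal.

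Now take any $J$. The discs of radius $\sqrt w\beta/5$ around the $\theta_l$ are disjoint modulo $2\pi$. The number of zeros of $P_J$ modulo $2\pi$ is at most the diameter of its frequency set. So \eqref{eq:zeros} gives
\begin{equation}\label{eq:spread}
 \operatorname{diam}\{\lambda_j:j\in J\}\ge k\big(\#J-q-1-nA^{-3/2}\big).
\end{equation}
In particular $d\ge kn/5$, and hence $kn/N\le1$.

\head{Step 5, The Envelopes} Define $u=(u_1,\dots,u_k)$ by
\[
 u_l(t):=\frac1{2\pi}\int_{|\xi|\le2R\beta}(1_GY)(\theta_l+\xi)\,e^{-\ii\xi t}\,d\xi .
\]
Then $\E u$ is the sequence of Fourier coefficients of $1_GY$. By \eqref{eq:time} and \eqref{eq:freq},
\begin{equation}\label{eq:env}
 \|u\|=(1-o(1))\|Y\|,\qquad\|u^{(n)}\|\le(2R\beta)^n\|Y\|,\qquad\|\E u\|_{\ell_2(\Z\setminus S)}\le(C/A)^n\|Y\| .
\end{equation}
Fix $0<\eps<1/4$. Put $H=\lceil n/(AR\beta)\rceil$ and partition $\R$ into the intervals $I=[jH,(j+1)H)$. Let $\Omega$ be the union of those with $\#(S\cap I)>(1-\eps)H/k$. Then
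\[
 |\Omega|\le L:=(1+2\eps)kf .
\]
On any other $I$, let $p$ be the Taylor polynomial of $u$ of degree $n-1$ at the left endpoint. By the integral form of the remainder, Minkowski's inequality and (F5), both $\|u-p\|_I$ and the $\ell_2(I)$--norm of $\E(u-p)$ are at most $\sqrt2H^n\|u^{(n)}\|_I/(n-1)!$. Lemma~\ref{lem:carrier} applies to $p$ with $\delta=\sqrt w\beta/2$, because $H\delta/n\to\infty$. Sum over these $I$ and use \eqref{eq:env} and $2R\beta H\le4n/A$. This gives
\begin{equation}\label{eq:holes}
 \|u\|_{\R\setminus\Omega}\le(C_\eps/A)^n\|Y\| .
\end{equation}

\head{Step 6, Passage to the Continuous Model} Put
\[
 \nu:=n'+q,\qquad\Gamma:=\prod_{q<j\le n'}d_j,\qquad\Theta:=\frac\Gamma{m!}\Big(\frac nN\Big)^m\ge A^{-Cn}.
\]
Fix $l$. Let $\Phi$ be the function of Step 4 for $P_*$ at $\theta_l$, and let $T$ be its Taylor polynomial of degree at most $\nu$. By \eqref{eq:taylor} and \eqref{eq:basic},
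\begin{equation}\label{eq:rem}
 |\Phi-T|\le A^{Cn}e^{-An}\qquad\text{on }B:=\{|z|\le(A+2)R\}.
\end{equation}
Let $\theta=\theta_l+\beta z\in G_l$, so that $z\in[-2R,2R]$. Expand the operator leading from $P_*$ to $P_q$, and use Cauchy's estimates on the circle of radius $\tau=AR\beta$ around $\theta$. This gives
\[
 |P_q(\theta)|\le\frac1\Gamma\sum_{j=0}^m\binom mjN^{m-j}|D^jP_*(\theta)|\le\frac{m!\,e^{N\tau}}{\Gamma\tau^m}\max_{|\zeta-\theta|=\tau}|P_*(\zeta)| .
\]
Here $N\tau=o(n)$ and $|P_q(\theta)|\ge|P_q(\theta_l)|$. With \eqref{eq:rem} we conclude that
\begin{equation}\label{eq:maxT}
 \max_B|T|\ge e^{-o(n)}(AR)^m\,\Theta\,|P_q(\theta)/P_q(\theta_l)| .
\end{equation}

Move each zero $z_j$ of $T$ to the nearest point $\xi_j$ of $[-2R,2R]$. Let $\Pi_l$ be the monic polynomial with these zeros, padded by zeros at the origin to degree $\nu$. We have $|z-\xi_j|\le\min(|z-z_j|,4R)$. For $\zeta\in B$ it follows that $|z-\xi_j||\zeta-z_j|\le(A+8)R|z-z_j|$. Therefore
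\[
 |\Pi_l(z)|\max_B|T|\le((A+8)R)^\nu|T(z)|=e^{o(n)}(AR)^m|T(z)| ,
\]
where we used $\nu-m=2q\le2n/A$ and $R=A^{C_1}$. Insert \eqref{eq:rem} and \eqref{eq:maxT}, and multiply by $|P_q(\theta_l)Q(\theta)|$, which is at most $|Y(\theta)|$. We obtain
\begin{equation}\label{eq:local}
 \Theta\,\Big|\Pi_l\Big(\frac{\theta-\theta_l}\beta\Big)Y(\theta)\Big|\le e^{o(n)}w^m|P_*Q(\theta)|+e^{-An/2}|Y(\theta)|\qquad(\theta\in G_l).
\end{equation}

The $L^2(G_l)$--norm of the left side is $\Theta\|\Pi_l(-D/\beta)u_l\|$. Apply Lemma~\ref{lem:robust} in degree $\nu$ to each $u_l$ and take the $\ell_2$--norm over $l$. Its error term is negligible by \eqref{eq:holes}, because $\kappa_\nu\ge\nu^\nu$ and $K$ is fixed while $A\to\infty$. Hence
\[
 (1-o(1))(1-\eps)^\nu\kappa_\nu\,\frac{\Theta}{(L\beta)^{\nu}}\,\|Y\|\le e^{o(n)}w^m\|P_*Q\|+e^{-An/2}\|Y\| .
\]
Now $L\beta=(1+2\eps)n\cdot kn/N$, with $kn/N\le1$ and $\nu\ge m$. So
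\[
 \big((1+2\eps)n\big)^\nu\frac\Theta{(L\beta)^\nu}\ge\Theta\Big(\frac N{kn}\Big)^m=\frac\Gamma{k^mm!}\ge A^{-Cn}.
\]
In particular, the term $e^{-An/2}\|Y\|$ can be absorbed. Since $\eps$ was arbitrary, \eqref{eq:remove} and \eqref{eq:basic} give
\begin{equation}\label{eq:key}
 w^n\|PQ\|\ge e^{-o(n)}\,\frac{\kappa_\nu}{n^\nu}\,\frac\Gamma{k^mm!}.
\end{equation}

\head{Conclusion for Growing $n$} Take $J=\{0,\dots,j\}$ in \eqref{eq:spread}. If $j-q>nA^{-5/4}$, this gives $d_j\ge(1-A^{-1/4})k(j-q)/2$. At most $nA^{-5/4}$ indices $j>q$ remain. For them \eqref{eq:scale} gives $d_j\ge C^{-A}d\ge C^{-A}k(j-q)/2$. Thus $\Gamma\ge e^{-o(n)}(k/2)^mm!$. Since $\nu=n+o(n)$, Lemma~\ref{lem:kappa} and \eqref{eq:key} yield
\[
 \|PQ\|\ge e^{-o(n)}\Big(\frac\pi{2ew}\Big)^n .
\]
Let $x,y$ be unit vectors with $\|x*y\|\le2\alpha(s,f)$. The largest entry of $x$ has modulus at least $s^{-1/2}$. Shift it to the origin and divide by it. By the upper bound already proved, the resulting pair satisfies our normalization. Therefore $\liminf\gamma\ge1$.

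\head{Conclusion for Constant $n$} Here $\nu=m=n$ and $q=0$. Let $J$ consist of $0$ and the indices of the first $j$ positive frequencies. Then \eqref{eq:spread} shows that the $j$th positive frequency is at least $(j-o(1))k$. The same holds for the moduli of the negative frequencies. If exactly $i$ frequencies are negative, we get $\Gamma\ge(1-o(1))k^ni!(n-i)!$, and \eqref{eq:key} becomes
\begin{equation}\label{eq:fixed}
 f^n\|PQ\|\ge(1-o(1))\,\kappa_n\frac\Gamma{k^nn!}\ge(1-o(1))\,\kappa_n\binom ni^{-1}.
\end{equation}
Let $x,y$ be as in (ii). Pad the support of $x$ to $s$ points and list the entries from left to right. Along a subsequence their moduli tend to limits $v_0,\dots,v_n$, and $f^n\|x*y\|\to\Lambda$. Whenever $v_i>0$ we may normalize at the $i$th entry. So \eqref{eq:fixed} gives $\kappa_nv_i\le\binom ni\Lambda$ for all $i$. Since $\sum v_i^2=1$, we get $\Lambda\ge\kappa_n\binom{2n}n^{-1/2}$. This completes the proof of (i).

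By the upper bound, equality holds, and hence $v_i=\binom ni\binom{2n}n^{-1/2}$ for all $i$. Normalize at the leftmost entry. Asymptotic equality in \eqref{eq:fixed} forces $\lambda_j=(j+o(1))k$ for every $j$. By \eqref{eq:zeros}, each binomial $P_{\{0,j\}}$ has a zero within $\sqrt w\beta/5=o(1/N)$ of each $\theta_l$. Consequently $e^{\ii\lambda_j(\theta_l-\theta_1)}\to1$, uniformly in $l$. For $j=1$ these zeros are distinct modulo $2\pi$ and differ by multiples of $2\pi/\lambda_1$. So, for every $j$, we have $e^{2\pi\ii\lambda_j\mu/\lambda_1}=1+o(1)$ for $k=(1-o(1))\lambda_1$ residues $\mu$ modulo $\lambda_1$. The sum over all residues is then non--zero, which means that $\lambda_1$ divides $\lambda_j$. Thus $\lambda_j=j\lambda_1$ for large $f$. This applies along every subsequence and proves (ii).
\end{proof}

\subsection{Implications for Zero--Padded Circular Convolutions}

For the purpose of bounding the RNMP constant, Theorem~\ref{thm:main} replaces the super--exponential dimension of the Freiman model by $(1+\eps)f$. It also removes the search over support patterns.

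\begin{corollary}
For every $\eps>0$ there is $C_\eps$ such that, for all $s\ge2$ and $f\ge C_\eps s$,
\[
 \alpha_0\big(s,\lceil(1+\eps)f\rceil\big)\le\alpha(s,f)\le\alpha_0(s,f).
\]
Moreover, consider circular convolution on $\mathbb C^{2M-1}$ of $s$--sparse and $f$--sparse vectors supported in the first $M\ge f$ coordinates. Its best RNMP constant satisfies Theorem~\ref{thm:main}(i), uniformly in $M$.
\end{corollary}
\begin{proof}
For the first claim, take $n$th roots and apply Theorem~\ref{thm:main}(i) to $\alpha$ and $\alpha_0$. For the second, zero padding makes circular and ordinary convolution agree. So the constant in question lies between $\alpha(s,f)$ and $\alpha_0(s,f)$.
\end{proof}

\head{Final Remarks on Balanced Sparsities} When $f/s$ stays bounded, Theorem~\ref{thm:main} determines $\alpha(s,f)$ only up to a factor $C^s$. In particular, we do not obtain the exponential rate of $\alpha(s,s)$, which is the case relevant to the phase retrieval application of \citet{JW}. We also leave open whether $\alpha(s,f)=\alpha_0(s,f)$ holds exactly.

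\end{document}
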